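\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}

\title{Minimax Sample Complexity of Offline Reinforcement Learning\\ under Besov Dynamic Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many logged transitions offline reinforcement learning needs when Bellman backups have Besov smoothness $\alpha$ in dimension $d$. Let $\kappa$ be the concentration coefficient, $H$ the effective horizon and $\epsilon$ the precision, with values scaled to $[0,1]$. \citet{nt} proved that $\tilde O(\kappa^{1+d/\alpha}H^{4+4d/\alpha}\epsilon^{-2-2d/\alpha})$ samples suffice to learn a policy with deep ReLU networks. We show that the minimax sample complexity is $\Theta(\kappa H^{1+d/\alpha}\epsilon^{-2-d/\alpha})$, with no logarithmic gap. This is a factor $H$ below the best bound we can derive from later work. At the price of one logarithm, the upper bound needs coverage of a single policy only and allows continuous actions. For policy evaluation we obtain $O(\kappa H\epsilon^{-2}+\kappa\,\mathrm{poly}(H))$, whose leading term is optimal. It holds throughout the original smoothness range, with no regularity of the data distribution and no smoothness of the density ratio.
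\end{abstract}

\section{Introduction}
In offline reinforcement learning (RL), a fixed set of transitions is used either to estimate the value of a given policy (off-policy evaluation, OPE) or to find a good one (off-policy learning, OPL). On a continuous state space both tasks require regularity. \citet[Chapter~5]{nt} proposed \emph{Besov dynamic closure}, which asks that Bellman backups lie in a Besov ball. The main theorem there gives least-squares value iteration with deep ReLU networks the sample complexity $\tilde O(\kappa^{1+d/\alpha}\epsilon^{-2-2d/\alpha})$ for both tasks, at a fixed horizon. It assumes that the data cover every policy and that $\alpha>d/(p\wedge2)$, where $p$ is the integrability index. That work proves no lower bound, and it asks whether uniform coverage can be relaxed.

We improve the exponents of $\epsilon$, $\kappa$ and $H$ together, using different algorithms under the same or weaker assumptions. Our contributions are:
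\begin{itemize}
\item An OPL bound of order $\kappa H^{1+d/\alpha}\epsilon^{-2-d/\alpha}$ with deep ReLU networks, for every $\alpha>d/p$.
\item The same bound, up to one logarithm, when only the comparator policy is covered. No policy class is assumed to contain the comparator.
\item An OPE estimator with error $O(\sqrt{\kappa H/n})$ for every $\alpha>d/(p\wedge2)$, once $n\ge\kappa\,\mathrm{poly}(H)$.
\item Lower bounds that match the first and third results up to constants, and the second up to two logarithms.
\end{itemize}

\section{Related Work}
For smooth MDPs, \citet{ntj} is the journal version of the theorem we improve. \citet{ji} obtain the regression rate $n^{-\alpha/(2\alpha+d)}$ for neural OPE. \citet{wang} reach $n^{-1/2}$ with linear sieves on H\"older classes. They need a data density bounded above and below, and either $\alpha>d$ or a smooth density ratio. \citet{wu} study pessimism with ReLU networks. \citet{hauss} note that uniform coverage fails for continuous actions and replace it by a density floor.

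For general function classes, \citet{amortila} show that restricting a regression to the region where two candidates disagree stops $\kappa$ from amplifying the approximation error. Their offline RL guarantee, applied to a net of the Besov ball, yields $\kappa(H/\epsilon)^{2+d/\alpha}$ under uniform coverage. This is the strongest earlier OPL bound we know for our problem. In kernel regression, \citet{ma} identify $n/\kappa$ as the effective sample size. Recently \citet{xi} proved that $H^2\epsilon^{-2}$ offline samples are necessary for general Bellman-complete classes, even with two functions, whereas linear dependence on $H$ is possible with a generative model. We show that Besov dynamic closure allows this factor $H$ to be saved offline, because it makes conditional variances smooth as well as conditional means.

Several ingredients are borrowed. Our test combines the disagreement filter of \citet{amortila} with betting \citep{wsr,li}. Testing Bellman residuals against a function class is due to \citet{zw}, and the pessimistic output rule to \citet{xie}. The total-variance argument and the absorbing-state instance go back to \citet{azar}. A residual-dependent form of that argument, and the ratio of squared residual to variance plus residual, appear in the generative analysis of \citet{xi}. Our policy class combines adaptive partitions in the manner of \citet{bs} with log-linear policies, which \citet{zwb} use for linear models. The view of kernel ridge regression as balancing weights is from \citet{hirshberg} and \citet{kallus}.

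\section{Preliminaries}
Consider an MDP with transition kernel $P$, initial distribution $\rho$, discount $\gamma\in[0,1)$ and $H=(1-\gamma)^{-1}$. Rewards lie in $[0,1]$ and have mean $r$. The state space $\cS\subseteq[0,1]^{d_1}$ is Borel, the action space $\cA\subseteq[0,1]^{d_2}\times\{1,\dots,k\}$ is compact, and $d=d_1+d_2$. Thus $\cX=\cS\times\cA$ lies in $k$ copies of $[0,1]^d$, and constructions on the cube are made in each copy. The setting of \citet{nt} is $k=1$. Taking $d_2=0$ gives $k$ unstructured actions.

We write $\nu g$ or $\nu(g)$ for $\int g\,d\nu$, and regard functions of the state as functions on $\cX$. Policies are stationary. We put
\[
f(s,\pi)=\int f(s,a)\,\pi(da|s),\qquad Tv=r+\gamma Pv\quad\text{for }v:\cS\to\mathbb R .
\]
A policy has action-value function $Q^\pi$, value $V^\pi=\rho(Q^\pi(\cdot,\pi))$, and occupancy $d^\pi=H^{-1}\sum_{t\ge0}\gamma^t\nu_t$, where $\nu_t$ is the law of $(s_t,a_t)$. The optimal quantities are $Q^*$ and $V^*$, and $\pi_f$ is a measurable greedy policy for $f$.

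The data are $n$ i.i.d.\ transitions $(x_i,r_i,s_i')$, with $x_i=(s_i,a_i)$ drawn from an unknown and arbitrary distribution $\mu$.

\noindent\textbf{For OPE}, the sub-optimality of an estimate $\hat V$ is $|\hat V-V^\pi|$.

\noindent\textbf{For OPL}, the sub-optimality of $\hat\pi$ is $V^*-V^{\hat\pi}$. It dominates the one-step gap $V^*-\rho(Q^*(\cdot,\hat\pi))$ used by \citet{nt}.

\subsection{Deep ReLU Networks}
A \emph{network of size $N$} is a ReLU network of depth $O(\log N)$ with $O(N\log N)$ nonzero parameters, each of magnitude $N^{O(1)}$. Clipping its output to $[0,1]$ takes two more units.

\subsection{Regularity}
Let $1\le p,q\le\infty$ and $\alpha>d/p$. Let $\omega(g,t)_p$ be the $L^p$ modulus of smoothness of order $\lfloor\alpha\rfloor+1$ on $[0,1]^d$. The Besov norm is
\[
\|g\|_{B^\alpha_{p,q}}=\|g\|_p+\|t^{-\alpha}\omega(g,t)_p\|_{L^q(dt/t)} .
\]
Let $\cB$ be the set of continuous functions with norm at most $L$ on each copy of the cube. A function on $\cX$ belongs to $\cB$ if it has such an extension. Let $\cB_+$ consist of the members that map $\cX$ into $[0,1]$. The constants $C,c$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $\alpha,p,q,d,k,L$ and the parameter $\zeta$ introduced below.

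\begin{assumption}[Besov dynamic closure]\label{as}
We have $r\le1-\gamma$, and $Tv\in\cB$ for every measurable $v:\cS\to[-1,1]$.
\end{assumption}

\begin{rem}
This follows from the assumption of \citet{nt}, namely that $T(f(\cdot,\pi))$ has Besov norm and supremum norm at most $1$ for every policy $\pi$ and every network $f$ in the class with $\|f\|_\infty\le1$. Indeed, $f\equiv1$ gives $r\le1-\gamma$, and $f\equiv0$ gives $\|r\|_{B^\alpha_{p,q}}\le1$. Let $f$ be an action coordinate in which some $a'$ exceeds some $a$ by $c_0>0$. Let $\pi_\pm$ play $a'$ with probability $\max\{\pm v(s),0\}$ and $a$ otherwise. Then $T(f(\cdot,\pi_+))-T(f(\cdot,\pi_-))=c_0\gamma Pv$. So Assumption~\ref{as} holds with $L=1+2/c_0$, which is $3$ when $\cA$ is a full cube.
\end{rem}

\begin{defn}[Coverage]
A policy $\pi$ is \emph{$\kappa$-covered} if $d^\pi\le\kappa\mu$. Coverage is \emph{uniform} if every policy is $\kappa$-covered.
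\end{defn}

\citet{nt} assumes $\nu_t\le\kappa\mu$ for every $t$ and every policy, which implies uniform coverage. At $t=0$, for constant policies, that assumption forces $|\cA|\le\kappa$. This is why a weaker condition matters for continuous actions.

\section{Algorithms and Main Results}
\subsection{Algorithms}
Fix $\tau\in(0,1/2)$. Take a $\tau/2$-net of $\cB_+$ in the supremum norm, and replace each element by a clipped network within $\tau/2$ of it. By Lemma~\ref{tech}(ii) and (iii), this gives a class $\cF$ of $[0,1]$-valued networks of size $O(\tau^{-d/\alpha})$ with
\begin{equation}\label{eq:F}
\log|\cF|\lesssim\tau^{-d/\alpha}.
\end{equation}
Every element of $\cB_+$ is within $\tau$ of $\cF$, and conversely.

Algorithm~\ref{alg1} bets against the Bellman residual of each candidate $f$. A challenger proposes $g\in\cF$ for the mean of the Bellman target and $g'\in\cF$ as a proxy for its second moment, and stakes
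\begin{equation}\label{eq:bet}
h_{f,g,g'}=\frac{(g-f)\,1\{|g-f|>6\tau\}}{16\big(|g-f|+H^{-1}+(g'-g^2)_+\big)} .
\end{equation}
The indicator ignores discrepancies at the level of the approximation error. The denominator puts larger stakes where the variance is small. The pessimistic rule uses the finite class $\Pi_\tau$ of softmax policies constructed in Lemma~\ref{lem:imit}, which does not depend on the dynamics or the data.

\begin{algorithm}[h]
\caption{Bellman elimination by betting}\label{alg1}
\begin{enumerate}
\item Set $\Pi=\{\pi_f:f\in\cF\}$ for the greedy rule, $\Pi=\Pi_\tau$ for the pessimistic rule, and $\Pi=\{\pi\}$ for OPE. Put $\Lambda=\log(2|\Pi||\cF|^3/\delta)$.
\item \emph{Accept} $(f,\pi')\in\cF\times\Pi$ if, for all $g,g'\in\cF$ and $h=h_{f,g,g'}$,
\[
\sum_{i=1}^n\log\Big(1+h(x_i)\big(r_i+\gamma f(s_i',\pi')-f(x_i)\big)-2\tau|h(x_i)|\Big)\le\Lambda .
\]
\item \textbf{Greedy rule:} return $\pi_f$ for any accepted pair $(f,\pi_f)$.
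\item \textbf{Pessimistic rule:} return a maximizer over $\Pi$ of $\underline V(\pi')=\min\{\rho(f(\cdot,\pi')):(f,\pi')\text{ accepted}\}$.
\item \textbf{OPE:} return $\underline V(\pi)$.
\end{enumerate}
\end{algorithm}

If a required accepted pair does not exist, the output is arbitrary. No rule needs $\kappa$, and the greedy rule does not need $\rho$.

When $\alpha>d/(p\wedge2)$, evaluation can be made much faster by undersmoothing. Fix $0<\zeta<\min\{1/2,\ \alpha-d/(p\wedge2)\}$ and let $\cH$ be the $L^2$-Sobolev space of order $d/2+\zeta$ on $[0,1]^d$. By Lemma~\ref{tech}(i), $\cB$ is bounded in $\cH$, and we may scale the Hilbert norm so that
\begin{equation}\label{eq:H}
|g(x)|\le\|g\|_\cH,\qquad |g(x)-g(x')|\le\|g\|_\cH\|x-x'\|_\infty^\zeta .
\end{equation}

\begin{algorithm}[h]
\caption{Averaged undersmoothed fitted $Q$-evaluation}\label{alg2}
\begin{enumerate}
\item Put $K=\lceil H\log(n/\kappa)\rceil$ and form $2K$ disjoint folds of size $m=\lfloor n/(2K)\rfloor$. Partition the domain into cubes of side $1/\lceil H^{1/\zeta}\rceil$, and let $M$ be their number. Put $u=1/(MK^2)$ and $Q_0=0$.
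\item For $j=1,\dots,2K$, using fold $j$ only, set $y_i=r_i+\gamma Q_{j-1}(s_i',\pi)$. On each cube $I$, let $\tilde Q_j$ equal the minimizer over $g\in\cH$ of
$\sum_{i:x_i\in I}(y_i-g(x_i))^2+u\|g\|_\cH^2$.
Let $Q_j$ be $\tilde Q_j$ clipped to $[-2,2]$.
\item Return $\hat V=K^{-1}\sum_{j=K+1}^{2K}\rho(Q_j(\cdot,\pi))$.
\end{enumerate}
\end{algorithm}

\subsection{Data-dependent Structure}
Algorithm~\ref{alg1} uses all the data in every test. Its tests are indexed by a deterministic finite set, so a union bound controls the dependence. A net at the resolution $\tau\asymp\epsilon/H$ is enough, and data reuse costs nothing in the exponents. Algorithm~\ref{alg2} does split the data, but averaging its iterates recovers the full sample size in the leading term.

\subsection{Main Results}
\begin{thm}\label{thm1}
Let Assumption~\ref{as} hold with $\alpha>d/p$. Let $\epsilon,\delta\in(0,1/2)$ and run Algorithm~\ref{alg1} with $\tau=\epsilon/(64H)$. Suppose that
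\begin{equation}\label{eq:n}
n\ge C\,\frac{\kappa H}{\epsilon^2}\Big((H/\epsilon)^{d/\alpha}+\log(1/\delta)\Big).
\end{equation}
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Under uniform coverage, the greedy rule has $V^*-V^{\hat\pi}\le\epsilon$.
\item[(b)] If \eqref{eq:n} holds with $(H/\epsilon)^{d/\alpha}\log(H/\epsilon)$ in place of $(H/\epsilon)^{d/\alpha}$, the pessimistic rule has $V^\pi-V^{\hat\pi}\le\epsilon$ for all $\kappa$-covered policies $\pi$ simultaneously.
\item[(c)] If the target policy $\pi$ is $\kappa$-covered, then $|\underline V(\pi)-V^\pi|\le\epsilon$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm2}
Let Assumption~\ref{as} hold with $\alpha>d/(p\wedge2)$, let $\pi$ be $\kappa$-covered, and put $b=(d/\zeta+4)^2$. If $n\ge C\kappa H^b$, then Algorithm~\ref{alg2} satisfies
\[
\E|\hat V-V^\pi|\lesssim\sqrt{\kappa H/n}.
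\]
Consequently, for $\epsilon,\delta\in(0,1/2)$, the median of $\lceil8\log(1/\delta)\rceil$ runs on disjoint data has error at most $\epsilon$ with probability at least $1-\delta$ once $n\ge C\kappa(H\epsilon^{-2}+H^b)\log(1/\delta)$.
\end{thm}

\begin{thm}\label{thm3}
There are $L_0\ge1$ and $c>0$, depending only on $\alpha,p,q,d$, with the following property. Let $L\ge L_0$, $\gamma\ge1/2$, $\kappa\ge15$, $\epsilon\le c$ and $\delta\le1/8$. Suppose a procedure, which may know $\rho$ and $\mu$, has sub-optimality at most $\epsilon$ with probability at least $1-\delta$ on every instance satisfying Assumption~\ref{as} and the stated coverage condition.
\begin{enumerate}
\item[(a)] For OPL with $\cS=[0,1]^d$, three actions and uniform coverage,
\[
n\gtrsim\kappa H\epsilon^{-2}\big((H/\epsilon)^{d/\alpha}+\log(1/\delta)\big).
\]
\item[(b)] For OPL with $\cS=[0,1]^{d_1}$, $\cA=[0,1]^{d_2}$, $d_1,d_2\ge1$ and a $\kappa$-covered optimal policy, if $\epsilon\log(H/\epsilon)\le c$ then
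\[
n\gtrsim\kappa H\epsilon^{-2}(H/\epsilon)^{d/\alpha}/\log(H/\epsilon).
\]
\item[(c)] For OPE of a $\kappa$-covered policy, on either of these spaces, $n\gtrsim\kappa H\epsilon^{-2}\log(1/\delta)$.
\end{enumerate}
For $1\le L<L_0$ the same bounds hold with $(H/\epsilon)^{d/\alpha}$ replaced by $\epsilon^{-d/\alpha}$.
\end{thm}

For $L\ge L_0$, Theorems~\ref{thm1}(a) and~\ref{thm3}(a) match in all of $\kappa$, $H$, $\epsilon$ and $\delta$. Theorems~\ref{thm2} and~\ref{thm3}(c) match in the same four parameters when $\epsilon\le H^{-(b-1)/2}$. In particular, evaluation is strictly easier than learning, and its exponent of $\epsilon$ does not depend on the dimension. In the hard instances $\mu$ is the occupancy of a behaviour policy, and those of part (a) satisfy the per-step coverage condition of \citet{nt}. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering
\resizebox{\textwidth}{!}{
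\begin{tabular}{l|l|l|l}
\textbf{Work}&\textbf{Task}&\textbf{Sample complexity}&\textbf{Remark}\\\hline\hline
\citet{nt}&OPL&$\tilde O(\kappa^{1+d/\alpha}H^{4+4d/\alpha}\epsilon^{-2-2d/\alpha})$&uniform coverage\\
\citet{amortila} with a net&OPL&$O(\kappa H^{2+d/\alpha}\epsilon^{-2-d/\alpha})$&uniform coverage\\
\textbf{Theorems \ref{thm1}(a), \ref{thm3}(a)}&OPL&$\Theta(\kappa H^{1+d/\alpha}\epsilon^{-2-d/\alpha})$&uniform coverage\\
\textbf{Theorems \ref{thm1}(b), \ref{thm3}(b)}&OPL&$\tilde\Theta(\kappa H^{1+d/\alpha}\epsilon^{-2-d/\alpha})$&one covered policy\\\hline
\citet{nt}&OPE&$\tilde O(\kappa^{1+d/\alpha}H^{2+2d/\alpha}\epsilon^{-2-2d/\alpha})$&uniform coverage\\
\citet{ji}&OPE&$\tilde O(\kappa^{1+d/(2\alpha)}H^{2+d/\alpha}\epsilon^{-2-d/\alpha})$&samples per stage\\
\citet{wang}&OPE&$O(\kappa H^2\epsilon^{-2})$ for small $\epsilon$&H\"older, $\alpha>d$, density floor\\
\textbf{Theorems \ref{thm2}, \ref{thm3}(c)}&OPE&$\Theta(\kappa H\epsilon^{-2})$ for small $\epsilon$&$\alpha>d/(p\wedge2)$, any $\mu$
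\end{tabular}}
\caption{Numbers of transitions, with values scaled to $[0,1]$. \citet{ji} and \citet{wang} treat time-inhomogeneous finite-horizon MDPs and use restricted shift measures, which we have bounded in terms of $\kappa$.}\label{tab}
\end{table}

\section{Conclusion}
Under Besov dynamic closure, learning costs $\kappa H^{1+d/\alpha}\epsilon^{-2-d/\alpha}$ samples and accurate evaluation costs $\kappa H\epsilon^{-2}$. These are statements about the statistical problem, and we do not claim them for least-squares value iteration. Algorithm~\ref{alg1} searches a finite set of networks exhaustively, and Algorithm~\ref{alg2} uses kernels. Three gaps remain: the burn-in $H^b$ for OPE, which we have not optimized; two logarithms for continuous actions; and the factor $H^{d/\alpha}$ when the Besov radius is below $L_0$.

\section{Proofs}
For bounded $v:\cS\to\mathbb R$, define the variance proxy $\sigma_v^2=H^{-1}+T(v^2)-(Tv)^2$.

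\begin{lem}\label{lem:var}
We have $\sigma_v^2\ge1/H$ and $\mathbb V[r_i+\gamma v(s_i')\mid x_i]\le2\sigma_v^2(x_i)$. For any policy $\pi$ and $\nu=d^\pi$,
\begin{align}
V^\pi-\rho v&=H\,\nu(Tv-v),\label{eq:flow}\\
\nu(\sigma_v^2)&\le2/H+\nu(v^2)-\nu((Tv)^2).\label{eq:tv}
\end{align}
\end{lem}
\begin{proof}
Since $Hr\in[0,1]$, convexity gives $(Tv)^2\le(1-\gamma)(Hr)^2+\gamma(Pv)^2\le r+\gamma(Pv)^2$. Hence $\sigma_v^2\ge1/H+\gamma(P(v^2)-(Pv)^2)$. The reward has conditional variance at most $r\le1/H$, and the first two claims follow. Identity \eqref{eq:flow} follows from $\nu r=V^\pi/H$ and $\nu v=\rho v/H+\gamma\nu(Pv)$. Applied to $v^2$, it gives $\nu(T(v^2))\le\nu(v^2)+1/H$, which is \eqref{eq:tv}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}
\subsubsection*{Step 1: What the test accepts}
For a pair $(f,\pi')\in\cF\times\Pi$, put $v=f(\cdot,\pi')$ and $e=Tv-f$. Both $Tv$ and $T(v^2)$ lie in $\cB_+$. Fix $g,g'\in\cF$ within $\tau$ of them, respectively, independently of the data. Put
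\[
D=g-f,\qquad\hat\sigma^2=H^{-1}+(g'-g^2)_+,\qquad U=|D|+\hat\sigma^2 .
\]
Then $|D-e|\le\tau$ and $|\hat\sigma^2-\sigma_v^2|\le3\tau$.

\begin{lem}\label{lem:test}
With probability at least $1-\delta$, every pair with $\|e\|_\infty\le2\tau$ is accepted, and every accepted pair satisfies
\[
\mu\big(D^2\,1\{|D|>6\tau\}/U\big)\le128\Lambda/n .
\]
\end{lem}
\begin{proof}
For a stake $h$ of the form \eqref{eq:bet}, write the test statistic as $W=\sum_i\log(1+Z_i)$. Since $|h|\le1/16$, we have $|Z_i|\le3/16$. Also $\E[Z_i\mid x_i]=(he-2\tau|h|)(x_i)$.

If $\|e\|_\infty\le2\tau$, then $\E e^W\le1$, so $\mathbb P(W>\Lambda)\le e^{-\Lambda}$ for each stake.

For an arbitrary pair, take $h=h_{f,g,g'}$ with the $g,g'$ fixed above. Where $h\ne0$ we have $6\tau<|D|\le1$ and $|h|=|D|/(16U)$. Therefore
\[
\tfrac12|hD|\le\E[Z_i\mid x_i]\le|hD|,\qquad
\E[Z_i^2\mid x_i]\le h^2(2\sigma_v^2+D^2)\le2h^2U=\tfrac18|hD| .
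\]
For $z\ge-1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Hence $\E e^{-W}\le\exp(-n\mu|hD|/4)$, and $W\ge n\mu|hD|/4-\Lambda$ except with probability $e^{-\Lambda}$. Acceptance then forces $\mu|hD|\le8\Lambda/n$, which is the stated bound. There are at most $2|\Pi||\cF|^3$ exceptional events in all.
\end{proof}
We work on this event from now on.

\subsubsection*{Step 2: From the test to values}
Put $\xi=128\kappa\Lambda/n$. By \eqref{eq:F}, and by Lemma~\ref{lem:imit} below in case (b), the sample size ensures $\xi H\le(\epsilon/24)^2$.

Let $(f,\pi')$ be accepted, let $\pi$ be any $\kappa$-covered policy, and put
\[
\nu=d^\pi,\qquad\bar e=\nu|e|,\qquad A=\nu(v-f),\qquad\Gamma=\big(\nu(v^2-f^2)\big)_+ .
\]
Lemma~\ref{lem:test}, the bound $\nu\le\kappa\mu$ and Cauchy--Schwarz give $\bar e\le7\tau+\sqrt{\xi\,\nu U}$. Next, $U\le|e|+\sigma_v^2+4\tau$ and $f^2-(Tv)^2\le2|e|$. So \eqref{eq:tv} gives $\nu U\le2/H+3\bar e+4\tau+\Gamma$. Using $\sqrt{\xi y}\le3\xi/2+y/6$, we obtain
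\[
\bar e\le7\tau+\sqrt{2\xi/H}+\tfrac32\xi+\tfrac16(3\bar e+4\tau+\Gamma).
\]
As $\xi H\le1$, this yields $H\bar e\le16H\tau+6\sqrt{\xi H}+H\Gamma/3\le\epsilon/2+H\Gamma/3$. By \eqref{eq:flow}, $V^\pi-\rho v=H(\nu e-A)$. We conclude that
\begin{equation}\label{eq:key}
|V^\pi-\rho v+HA|\le\epsilon/2+H\Gamma/3 .
\end{equation}

\subsubsection*{Step 3: Evaluation and the greedy rule}
For each $\pi'\in\Pi$ we have $Q^{\pi'}\in\cB_+$. An $f\in\cF$ within $\tau$ of it has $\|e\|_\infty\le2\tau$, so $(f,\pi')$ is accepted. Hence $\underline V$ is well defined and
\begin{equation}\label{eq:pess}
\underline V(\pi')\le V^{\pi'}+\tau .
\end{equation}
If $\pi=\pi'$, then $A=0$, and $\Gamma=0$ by Jensen's inequality. So \eqref{eq:key} gives $|V^\pi-\rho v|\le\epsilon/2$. This proves (c).

Similarly $Q^*\in\cB_+$, and $(f,\pi_f)$ is accepted when $f$ is within $\tau$ of $Q^*$. Now let $(f,\pi_f)$ be any accepted pair. The previous paragraph gives $V^{\pi_f}\ge\rho v-\epsilon/2$. Apply \eqref{eq:key} to an optimal policy. Since $0\le f\le v\le1$, we have $A\ge0$ and $\Gamma\le2A$. Thus $V^*-\rho v\le\epsilon/2$, which proves (a).

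\subsubsection*{Step 4: A small policy class that imitates every policy}
A covered comparator can be an arbitrary measurable policy, so a union bound over comparators is not available. The next lemma replaces it.

\begin{lem}\label{lem:imit}
There is a finite class $\Pi_\tau$ of policies with $\log|\Pi_\tau|\lesssim\tau^{-d/\alpha}\log(1/\tau)$ and the following property. For every probability measure $\nu$ on $\cX$, with state marginal $\nu_\cS$, there is $\pi'\in\Pi_\tau$ such that $\nu'=\nu_\cS\otimes\pi'$ satisfies
\[
|\nu'g-\nu g|\le\tau\quad\text{and}\quad|\nu'(g^2)-\nu(g^2)|\le\tau\qquad\text{for all }g\in\cB .
\]
\end{lem}
\begin{proof}
\emph{Finitely many actions.} By Lemma~\ref{tech}(i), the functions $g$ and $g^2$ are uniformly bounded and uniformly H\"older. So there is a finite net $\cA_0\subseteq\cA$, with $\log|\cA_0|\lesssim\log(1/\tau)$, such that rounding actions to $\cA_0$ changes them by at most $\tau/2$. Rounding preserves $\nu_\cS$. It suffices to treat $\nu$ supported on $\cS\times\cA_0$, with accuracy $\tau/2$.

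\emph{Local approximation.} Put $\theta=\alpha-d/p>0$. Let $\mathcal D_j$ be the partition into dyadic cubes of side $2^{-j}$, and let $S_j$ be the approximant of $g$ from Lemma~\ref{tech}(iv). Equivalence of norms on polynomials gives
\[
\big\|(\sup\nolimits_I|S_{l+1}-S_l|)_{I\in\mathcal D_{l+1}}\big\|_{\ell^p}\lesssim2^{ld/p}\|S_{l+1}-S_l\|_p\lesssim2^{-l\theta}.
\]
Passing to a coarser partition cannot increase the left side. Summing over $l\ge j$, we find that $E_I=\sup_I|g-S_j|$, for $I\in\mathcal D_j$, satisfies
\begin{equation}\label{eq:local}
\|(E_I)_{I\in\mathcal D_j}\|_{\ell^p}\lesssim2^{-j\theta}.
\end{equation}

\emph{A partition adapted to $\nu$.} Let $N=2^{Jd}$. Start from $\mathcal D_J$, and split a cube $I$ of level $j$ into its children whenever $\nu(I)>2^{(j-J)\theta/2}/N$. Fewer than $N2^{-(j-J)\theta/2}$ cubes are split at level $j$. So the final partition $\mathcal I$ has $O(N)$ cubes, all of level $O(J)$, and there are at most $\exp(O(N\log N))$ possible partitions. By H\"older's inequality and \eqref{eq:local},
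\[
\sum_{I\in\mathcal I}\nu(I)E_I\lesssim\sum_{j\ge J}\frac{2^{(j-J)\theta/2}}N\,N^{1-1/p}\,2^{-j\theta}\lesssim2^{-J\alpha}.
\]
On a cube $I\in\mathcal I$ of level $j$ we have $|g^i-S_j^i|\le CE_I$ for $i=1,2$. Thus $g^i$ lies between the piecewise polynomials $g_\pm$ that equal $S_j^i\pm CE_I$ on $I$. For a suitable $N\asymp\tau^{-d/\alpha}$, they satisfy $\nu(g_+-g_-)\le\tau/4$.

Let $\phi(x)$ list, for each $I\in\mathcal I$, the indicator of $I$ times each monomial of degree at most $2\lfloor\alpha\rfloor$ per variable, in coordinates that rescale $I$ to the unit cube. Then $\phi$ has $O(N)$ entries and $\|\phi(x)\|_2\lesssim1$. The functions $g_\pm$ are bounded by a constant, so they are linear in $\phi$ with coefficient vectors of norm $O(\sqrt N)$. Hence
\[
|\nu'(g^i)-\nu(g^i)|\le\tau/4+C\sqrt N\,\|\nu'\phi-\nu\phi\|_2 .
\]
It remains to achieve $\|\nu'\phi-\nu\phi\|_2\le\eta:=\tau/(4C\sqrt N)$.

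\emph{Matching moments.} Let $\pi_w(a|s)\propto\exp\langle w,\phi(s,a)\rangle$ on $\cA_0$, and define
\[
\Psi(w)=\int\log\sum_{a\in\cA_0}e^{\langle w,\phi(s,a)\rangle}\,\nu_\cS(ds)-\langle w,\nu\phi\rangle .
\]
Then $\Psi\ge0$, $\Psi(0)=\log|\cA_0|$, and $\nabla\Psi(w)=(\nu_\cS\otimes\pi_w)\phi-\nu\phi$. The Hessian is an average of covariance matrices of $\phi$, so $\nabla\Psi$ is $O(1)$-Lipschitz.

Put $\lambda=\eta^2/(8\log(2|\cA_0|))$ and let $w$ minimize $\Psi(w)+\lambda\|w\|_2^2/2$. Comparison with $w=0$ gives $\|w\|_2\le\eta/(2\lambda)$. Therefore $\|\nabla\Psi(w)\|_2=\lambda\|w\|_2\le\eta/2$. Rounding $w$ to a fixed $c\eta$-net of the ball of radius $\eta/(2\lambda)$ keeps the gradient norm at most $\eta$. This net has $\exp(O(N\log(1/\tau)))$ points. Let $\Pi_\tau$ consist of the policies $\pi_w$, over all possible partitions and all points of their nets.
\end{proof}

\subsubsection*{Step 5: The pessimistic rule}
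Let $\pi$ be $\kappa$-covered, and take $\pi'$ and $\nu'$ from Lemma~\ref{lem:imit} for $\nu=d^\pi$. Let $f$ attain $\underline V(\pi')$. Since $f$ is within $\tau$ of $\cB_+$, we have $|A|=|\nu'f-\nu f|\le3\tau$. By Jensen's inequality, $\Gamma\le|\nu'(f^2)-\nu(f^2)|\le5\tau$. So \eqref{eq:key} gives $V^\pi\le\underline V(\pi')+\epsilon/2+5H\tau$. By \eqref{eq:pess}, $\underline V(\pi')\le\underline V(\hat\pi)\le V^{\hat\pi}+\tau$. As $6H\tau\le\epsilon/2$, this proves (b).\qed

\subsection{Proof of Theorem~\ref{thm2}}
Put $\iota=d/\zeta$ and $\nu=d^\pi$. The hypothesis $n/\kappa\ge CH^b$ gives $K\le2(n/\kappa)^{1/b}\log(n/\kappa)$. For $C$ large enough, therefore,
\begin{equation}\label{eq:burn}
K\ge H,\qquad M\lesssim K^\iota,\qquad m\asymp n/K,\qquad n/\kappa\ge K^{\iota^2+7\iota+14}.
\end{equation}

\subsubsection*{Step 1: An error decomposition}
Define
\[
v_j=Q_{j-1}(\cdot,\pi),\quad g_j=Tv_j,\quad\eta_j=Q_j-g_j,\quad\tilde\eta_j=\tilde Q_j-g_j,\quad c_j=(|\tilde\eta_j|-1/H)_+ .
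\]
Since $Tv=4T(v/4)-3T0$, both $g_j$ and $T(v_j^2)$ have $\cH$-norm $O(1)$. Also $|g_j|\le1+\gamma=2-1/H$. Hence
\begin{equation}\label{eq:clip}
|\eta_j-\tilde\eta_j|\le c_j,\qquad|\eta_j|\le1/H+c_j .
\end{equation}
Unrolling the Bellman recursion gives $\nu_0(Q_l-Q^\pi)=\sum_{j\le l}\gamma^{l-j}\nu_{l-j}(\eta_j)-\gamma^l\nu_l(Q^\pi)$. Average over $K<l\le2K$ and use $\gamma^K\le\kappa/n$. This yields
\begin{equation}\label{eq:dec}
|\hat V-V^\pi|\le\frac HK\Big|\sum_{j=1}^{2K}\lambda_j(\tilde\eta_j)\Big|+\frac HK\sum_{j=1}^{2K}\nu(c_j)+\frac\kappa n ,
\end{equation}
where the measures $\lambda_j=H^{-1}\sum_{l=j\vee(K+1)}^{2K}\gamma^{l-j}\nu_{l-j}$ are deterministic and satisfy $0\le\lambda_j\le\nu$.

\subsubsection*{Step 2: Ridge regression as weighting}
Fix a fold $j$ and a cube $I$. Equip $\cH$ with the inner product
\[
\langle g,g'\rangle_I=\sum_{x_i\in I}g(x_i)g'(x_i)+u\langle g,g'\rangle_\cH .
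\]
For a finite measure $\lambda$, let $G$ represent the functional $g\mapsto\lambda(1_Ig)$ in this inner product, and put $\|\lambda\|_I^2=\langle G,G\rangle_I$. The ridge solution $\hat g$ on $I$ satisfies $\langle\hat g,G\rangle_I=\sum_{x_i\in I}y_iG(x_i)$. Hence
\begin{equation}\label{eq:ridge}
\lambda(1_I\tilde\eta_j)=\sum_{x_i\in I}G(x_i)\big(y_i-g_j(x_i)\big)-u\langle g_j,G\rangle_\cH .
\end{equation}
We call the two terms noise and bias. The bias is $O(\sqrt u\,\|\lambda\|_I)$. The weights $G(x_i)$ depend only on $\lambda$ and the covariates of fold $j$, and $\sum_{x_i\in I}G(x_i)^2\le\|\lambda\|_I^2$. Given those covariates and the earlier folds, the variables $y_i-g_j(x_i)$ are independent, centred and bounded by a constant.

\subsubsection*{Step 3: A sampling inequality}
Put $\beta=1/2+1/\iota\in(1/2,1)$. The next lemma has a remainder of smaller order than $m^{-1/2}$, although the density ratio is merely bounded.

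\begin{lem}\label{lem:samp}
Let $\lambda\le\kappa\mu$ be a nonnegative measure of mass at most one. Let $x_1,\dots,x_m$ be i.i.d.\ from $\mu$, and put $\hat\lambda=m^{-1}\sum_i\frac{d\lambda}{d\mu}(x_i)\delta_{x_i}$. There is a random variable $Z\ge0$ with $\E Z^2\lesssim(\kappa/m)^{2\beta}$ such that
\[
\lambda|g|\le4\hat\lambda|g|+Z\|g\|_\cH\qquad\text{for all }g\in\cH .
\]
\end{lem}
\begin{proof}
For a fixed set $B$, the inequality $e^{-y}\le1-y/2$ on $[0,1]$ gives $\E e^{-m\hat\lambda(B)/\kappa}\le e^{-m\lambda(B)/(2\kappa)}$. Thus $\mathbb P(\lambda(B)-2\hat\lambda(B)>z)\le e^{-mz/(2\kappa)}$.

For $t\in(0,1]$, take a $t/4$-net of the unit ball of $\cH$ in the supremum norm, using one net for each dyadic range of $t$. By Lemma~\ref{tech}(ii), its log-cardinality is $O(t^{-1/\beta})$. Let $Z_t$ be the maximum of $(\lambda(B)-2\hat\lambda(B))_+$ over the sets $B=\{|g_0|>3t/4\}$ with $g_0$ in the net. A union bound gives $(\E Z_t^2)^{1/2}\lesssim\min\{1,(\kappa/m)t^{-1/\beta}\}$.

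If $\|g\|_\cH\le1$, one of these sets lies between $\{|g|>t\}$ and $\{|g|>t/2\}$. So $\lambda(|g|>t)\le2\hat\lambda(|g|>t/2)+Z_t$. Integrate over $t\in(0,1]$ and put $Z=\int_0^1Z_t\,dt$. Since $1/\beta>1$, Minkowski's inequality gives $(\E Z^2)^{1/2}\lesssim(\kappa/m)^\beta$.
\end{proof}

Apply the lemma to the restriction of $\nu$ to $I$. Since $|\lambda_j(1_Ig)|\le\nu(1_I|g|)$, Cauchy--Schwarz gives
\[
\|\lambda_j\|_I^2\le\frac{16}{m^2}\sum_{x_i\in I}\Big(\frac{d\nu}{d\mu}(x_i)\Big)^2+\frac{Z^2}u .
\]
By \eqref{eq:burn}, $(m/\kappa)^{2/\iota}\gtrsim K^{2\iota+3}\gtrsim MH/u$. Taking expectations, we obtain
\begin{equation}\label{eq:weights}
\E\|\lambda_j\|_I^2\lesssim\frac\kappa m\Big(\nu(I)+\frac1{MH}\Big).
\end{equation}

\subsubsection*{Step 4: Clipping is negligible}
Subdivide each cube into congruent cells of side at most $(u/K^4)^{1/(2\zeta)}$. This takes $M'\lesssim(MK^6)^{\iota/2}\lesssim K^{\iota^2/2+3\iota}$ cells in all. Call a cell \emph{full} if it contains at least $K^4$ covariates of fold $j$.

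Suppose $x\in I$ lies in a full cell. Comparing $g(x)$ with the average of $g$ over the covariates in that cell, and using \eqref{eq:H}, gives $\|\delta_x\|_I\le2K^{-2}$. By \eqref{eq:ridge} and Hoeffding's inequality, $\tilde\eta_j(x)$ has conditional sub-Gaussian norm $O(K^{-2})$. So the conditional mean of $c_j(x)$ is at most $Ce^{-cK^4/H^2}\lesssim e^{-K}\le\kappa/n$. At any other point, $\|\delta_x\|_I\le u^{-1/2}$, and that conditional mean is $O(u^{-1/2})$.

A cell $B$ with $m\mu(B)\le2K^4$ has $\nu(B)\le2K^4\kappa/m$. Any other cell fails to be full with probability at most $4/(m\mu(B))$, by Chebyshev's inequality. So the expected $\nu$-mass of the cells that are not full is at most $4M'K^4\kappa/m$. By \eqref{eq:burn},
\begin{equation}\label{eq:c}
\E\,\nu(c_j)\lesssim K^{\iota^2/2+7\iota/2+6}\,\frac\kappa n\le\frac1H\sqrt{\frac\kappa n}.
\end{equation}
In particular $\E\,\nu|\eta_j|\lesssim1/H$, by \eqref{eq:clip}.

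\subsubsection*{Step 5: Summing biases and variances}
Sum \eqref{eq:ridge} over the cubes to write $\lambda_j(\tilde\eta_j)=W_j+B_j$, where $W_j$ is the noise and $B_j$ the bias. By \eqref{eq:weights} and Cauchy--Schwarz, $\E|B_j|\lesssim\sqrt{uM\kappa/m}=K^{-1}\sqrt{\kappa/m}$. Hence
\[
\frac HK\sum_{j=1}^{2K}\E|B_j|\lesssim H\sqrt{\frac\kappa{Kn}}\le\sqrt{\frac{\kappa H}n}.
\]
The $W_j$ are martingale differences. By \eqref{eq:H}, $\sigma_{v_j}^2$ is bounded by a constant and varies by $O(1/H)$ on each cube. The covariates of fold $j$ are independent of $v_j$. So Lemma~\ref{lem:var} and \eqref{eq:weights} give
\[
\E W_j^2\lesssim\frac\kappa m\Big(\E\,\nu(\sigma_{v_j}^2)+\frac1H\Big).
\]
By \eqref{eq:tv}, Jensen's inequality and $Q_j^2-g_j^2\le4|\eta_j|$,
\[
\nu(\sigma_{v_j}^2)\le2/H+\nu(Q_{j-1}^2)-\nu(Q_j^2)+4\nu|\eta_j| .
\]
This telescopes to $\sum_j\E\,\nu(\sigma_{v_j}^2)\lesssim K/H$. Therefore
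\[
\E\Big(\frac HK\sum_{j=1}^{2K}W_j\Big)^2\lesssim\frac{H^2}{K^2}\cdot\frac\kappa m\cdot\frac KH\lesssim\frac{\kappa H}n .
\]
Together with \eqref{eq:dec} and \eqref{eq:c}, this proves the bound in expectation.

For the second claim, each run has error above $\epsilon$ with probability at most $1/4$, by Markov's inequality. By Hoeffding's inequality, the median of $R$ runs fails with probability at most $e^{-R/8}$.\qed

\subsection{Proof of Theorem~\ref{thm3}}
\subsubsection*{Step 1: The instances}
Put $\Delta=40\epsilon$, $u_\pm=(1\pm\Delta)/(2H)$ and $t=(\Delta/H)^{1/\alpha}$. Both $\Delta$ and $t$ are small when $c$ is. Choose states $s^1,\dots,s^{N_1}\in[0,1/4]^{d_1}$ that are $2t$-separated in the maximum norm, with $N_1\asymp t^{-d_1}$. In case (b), choose $2t$-separated actions $a^0$ and $a^{j,\pm}$, $j\le N_2$, with $N_2\asymp t^{-d_2}$. In case (a), $d_1=d$, $N_2=1$, and these are the three actions. In both cases $N_1N_2\asymp(H/\epsilon)^{d/\alpha}$.

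Let $\rho$ be uniform on the $s^i$, and let $\bot=(1,\dots,1)$. Fix a smooth $\chi:\cS\to[0,1]$ that equals $1$ on $[0,1/2]^{d_1}$ and $0$ at $\bot$. Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ supported in $(-1,1)^d$ with $\varphi(0)=1$. For $z\in\{+,-\}^{N_1\times N_2}$, define
\[
\Phi_z(x)=\sum_{i,j}\varphi\Big(\frac{x-(s^i,a^{j,z_{ij}})}t\Big),\qquad\psi_z=(1-u_+)\chi+\frac\Delta H\Phi_z\in[0,1].
\]
Each bump lives in the copy of the cube that contains its centre, and the $2N_1N_2$ possible bumps have disjoint supports. The reward is deterministic and equals $\chi/H$. The kernel is $P(\cdot|x)=\psi_z(x)\rho+(1-\psi_z(x))\delta_\bot$.

Since $\omega(\Phi_z,y)_p\lesssim\min\{1,(y/t)^{\lfloor\alpha\rfloor+1}\}$, we have $\|\Phi_z\|_{B^\alpha_{p,q}}\lesssim t^{-\alpha}=H/\Delta$. Also $Tv=\chi/H+\gamma v(\bot)+\gamma(\rho v-v(\bot))\psi_z$. So Assumption~\ref{as} holds with a radius $L_0$ depending only on $\alpha,p,q,d$.

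Put $w_z(\pi)=1-\rho(\Phi_z(\cdot,\pi))\in[0,1]$. At each step before absorption, $\pi$ moves to $\bot$ with probability $u_\pi=u_-+\Delta w_z(\pi)/H$. Hence
\begin{equation}\label{eq:gap}
V^\pi=\frac1{1+\gamma Hu_\pi},\qquad V^*-V^\pi\ge\frac\Delta8\,w_z(\pi)=5\epsilon\,w_z(\pi).
\end{equation}

\subsubsection*{Step 2: Coverage}
At each $s^i$, the behaviour policy plays each $a^{j,\pm}$ with probability $2/(\kappa N_2)$ and otherwise plays $a^0$. At $\bot$ it is uniform on $a^0,a^{1,+},a^{1,-}$. It has $w_z=1-2/\kappa$ for every $z$, so its occupancy $\mu$ does not depend on $z$. The mass of $\mu$ outside $\bot$ equals the value of this policy, which lies in $[1/2,4/5]$. Thus
\[
\frac1{\kappa N_1N_2}\le\mu(s^i,a^{j,\pm})\le\frac2{\kappa N_1N_2},\qquad\mu(s^i,a^0)\ge\frac1{\kappa N_1},
\]
and each of the three pairs at $\bot$ has mass at least $1/15$.

Under any policy and at any time, $s^i$ has probability at most $1/N_1$. So in case (a), $\nu_l\le\kappa\mu$ for every time $l$ and every policy. In both cases, a policy is $\kappa$-covered if it plays $a^0$ at $\bot$ and, at each $s^i$, draws $j$ uniformly and plays one of $a^{j,\pm}$. Choosing $a^{j,z_{ij}}$ gives a covered optimal policy.

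\subsubsection*{Step 3: The nonparametric term}
A sample at $(s^i,a^{j,\pm})$ moves to $\bot$ with probability $u_-$ if its sign is $z_{ij}$, and $u_+$ otherwise. Nothing else in the data depends on $z$. So the likelihood factorizes over $(i,j)$.

Let $\ell_{ij}$ be the log-likelihood ratio between the two values of $z_{ij}$. Given $z$, it is a sum of $n$ i.i.d.\ terms. Each is $O(\Delta)$, and its mean and second moment are $O(\vartheta/n)$, where $\vartheta=n\Delta^2/(\kappa HN_1N_2)$. Bernstein's inequality and a union bound give
\[
\E\max_j|\ell_{ij}|\lesssim\vartheta+\sqrt{\vartheta\log(2N_2)}+\Delta\log(2N_2).
\]
The last term is small by the hypotheses on $\epsilon$. Suppose $\vartheta\log(2N_2)$ is below a small enough constant. Then $\E\max_j|\ell_{ij}|\le1/10$.

Draw $z$ uniformly. Each value of $z_{ij}$ has posterior probability at least $(1+e^{|\ell_{ij}|})^{-1}\ge(1-|\ell_{ij}|)/2$. A point $(s^i,a)$ lies in at most one possible bump, and that bump has first index $i$. So the posterior mean of $1-\Phi_z(s^i,a)$ is at least $(1-\max_j|\ell_{ij}|)/2$ for every $a$. It follows that $\E\,w_z(\hat\pi)\ge9/20$, and hence $\mathbb P(w_z(\hat\pi)\ge1/4)>1/4$. By \eqref{eq:gap}, this contradicts the assumed guarantee. Therefore
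\[
n\gtrsim\frac{\kappa HN_1N_2}{\epsilon^2\log(2N_2)},
\]
which proves (b) and the first term of (a).

\subsubsection*{Step 4: The parametric term}
Consider $z\equiv+$ and $z\equiv-$. The two data laws have Kullback--Leibler divergence at most $Cn\Delta^2/(\kappa H)$. Every policy has $w_z\ge1/2$ in one of the two instances, so no policy is $\epsilon$-optimal in both. The covered policy that is uniform on the $a^{j,+}$ at each $s^i$ has values at least $5\epsilon$ apart. So a successful OPL or OPE procedure distinguishes the two instances with error probabilities at most $\delta$. The Bretagnolle--Huber inequality gives $2\delta\ge\frac12\exp(-Cn\Delta^2/(\kappa H))$. This proves (c) and the second term of (a).

\subsubsection*{Step 5: Small radius}
For $1\le L<L_0$, take $t=(C\Delta)^{1/\alpha}$ with $C$ so large that $\Delta\|\Phi_z\|_{B^\alpha_{p,q}}\le1/2$. Let $P(\cdot|x)=\rho$, and let the reward be Bernoulli with mean $u_-+\Delta\Phi_z/H$. Then $\|Tv\|_{B^\alpha_{p,q}}\le\gamma+1/H=1$ and $V^*-V^\pi=\Delta w_z(\pi)$. The state $\bot$ is never visited, and the displayed bounds on $\mu$ in Step~2 still hold. The informative observations are again Bernoulli variables with means $u_\pm$. So Steps~3 and~4 apply, now with $N_1N_2\asymp\epsilon^{-d/\alpha}$.\qed

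\section*{Technical Lemmas}
\begin{lem}\label{tech}
Let $1\le p,q\le\infty$ and $\alpha>d/p$. The following hold on $[0,1]^d$.
\begin{enumerate}
\item[(i)] \citep{triebel} The space $B^\alpha_{p,q}$ embeds continuously into the H\"older space $C^\theta$ whenever $\theta\in(0,1)$ and $\theta\le\alpha-d/p$. It embeds into the Sobolev space $B^s_{2,2}$ whenever $0<s<\alpha-d(1/p-1/2)_+$.
\item[(ii)] \citep{bs,et} For $t\in(0,1]$, the unit ball of $B^\alpha_{p,q}$ has a $t$-net in the supremum norm of log-cardinality $O(t^{-d/\alpha})$.
\item[(iii)] \citep[Proposition~1]{suzuki} For all large $N$, every function in that ball is within $O(N^{-\alpha/d})$, in the supremum norm, of a ReLU network of size $N$.
\item[(iv)] \citep{dp} For every $g\in B^\alpha_{p,q}$ and $j\ge0$, there is a function $S_j$ that is a polynomial of degree at most $\lfloor\alpha\rfloor$ per variable on each dyadic cube of side $2^{-j}$, and satisfies $\|g-S_j\|_p\lesssim2^{-j\alpha}\|g\|_{B^\alpha_{p,q}}$.
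\end{enumerate}
\end{lem}

\end{document}
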